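\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}

\title{The Memory Cost of Training Kernel Models:\\ Precision, Mini-Batches, and Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how well a kernel model can generalize when training is limited to $B$ bits of memory and $p$ sequential passes over $n$ examples. The answer holds over all training algorithms and includes the leading constant. In the two regression settings we study, a problem with $m$ effective features and $d$-dimensional inputs costs $\frac{1}{2p}\log_2(nd/m)$ bits for each fully trained parameter, although the trained model needs only $O(1)$ bits per parameter. For Mat\'ern-type kernels we also find the optimal error up to constants for every $B\gtrsim\log n$ and every $p$. In particular, training at constant precision reaches the optimal rate in $\Theta(\log n)$ epochs and no fewer. The lower bounds come from a sharp inequality for the Fisher information that a multi-pass algorithm can retain. The same inequality gives the exact leading term of the $p$-pass space complexity of approximating sums of random bits.
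\end{abstract}

\section{INTRODUCTION}

Large kernel models are trained by making several passes over the data with a limited amount of working memory. Zhang, May, Dao and R\'e (2019) asked how that memory should be spent in order to generalize best. They split it into feature generation, the mini-batch, and the model parameters. They argued that the number of features must be large, and showed that the features in the mini-batch can be stored in very few bits. Their low-precision random Fourier features (LP-RFFs) leave the parameters in full precision, with low-precision parameters explored experimentally.

Their question has an answer that does not depend on a choice of method: the least error of \emph{any} algorithm with the given memory. A lower bound on this error must allow several epochs, and this is the main difficulty. After the first epoch, the memory is correlated with examples that have yet to be read. An epoch can also compute something that is useless alone and becomes informative later. Even for summing random bits, the best multi-pass bound we know of is tight only up to a constant, and it requires the number of sums to be a small power of $n$ (Braverman et al., 2024).

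We prove a bound that has neither limitation. For any statistical model, a $p$-pass learner with $B$ bits retains at most about
\[
\frac{2pB}{\log_2(n/N)}
\]
parameters' worth of Fisher information. Here $N$ is the batch size at which the summed score becomes approximately Gaussian (Theorem~\ref{thm:info}).

For kernel regression we show that one can take $N\approx m/d$. This is also the number of raw examples that fit in as much space as the model. A learner that buffers this many examples, and moves a set of low-precision accumulators from feature to feature, matches the lower bound. We thus obtain the optimal generalization error up to a factor $1+o(1)$ (Theorem~\ref{thm:exact} and Table~\ref{tab:mem}). Each bit of precision is worth a factor $4^p$ in the size of the training set.

\begin{table}[h]
\centering
\caption{Training memory in bits for $m$ features, $n$ examples in $\RR^d$, and $p$ epochs. LP-RFFs use $b$-bit features and batch size $s$. The last two rows give leading terms for matching the unconstrained error in setting (P) of Section~\ref{sec:settings}.}
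\label{tab:mem}
\begin{tabular}{llll}
\toprule
Method & Feature generation & Mini-batch & Parameters\\
\midrule
LP-RFFs & $32m$ & $bms$ & $32m$\\
Section~\ref{sec:method} & $O(\log n)$ & $O(m)$ & $\frac{m}{2p}\log_2\frac{nd}{m}$\\
Any algorithm & \multicolumn{3}{c}{at least $\frac{m}{2p}\log_2\frac{nd}{m}$ in total}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:info} presents the information bound, and Section~\ref{sec:opt} the optimal learner and its guarantees. Related work is in Section~\ref{sec:related}. All proofs are in the appendices.

\section{TRAINING UNDER A MEMORY BUDGET}\label{sec:setup}

\subsection{Memory Model}

\begin{definition}
A \emph{$(B,p)$-learner} has a state in $\{0,1\}^B$ and reads the examples $U_1,\dots,U_n$ in this order, $p$ times. Each new state is an arbitrary measurable function of the old state, the current example, the time step, and a random seed. The output is a function of the seed and the final state $M$.
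\end{definition}

Computation and randomness are free. Everything that depends on past examples is charged, including parameters, buffered examples, landmarks and preconditioners. The output may be any predictor. In lower bounds we fix the seed, so that the learner is deterministic.

\subsection{Regression Settings}\label{sec:settings}

Let $k(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$ be a kernel, where the $\lambda_j>0$ are nonincreasing and the $\phi_j$ are orthonormal under the input distribution $P$. Both $k$ and $P$ are known. We use the Gaussian process model
\[
f=\sum_j\theta_j\phi_j,\qquad \theta_j\sim N(0,\lambda_j),\qquad U_i=(x_i,y_i),\qquad y_i=f(x_i)+\xi_i,
\]
where $x_i\sim P$, $\xi_i\sim N(0,1)$, and all the $\theta_j,x_i,\xi_i$ are independent. Let $\cR^*(B,p)$ be the infimum of $\E\|\hat f-f\|^2_{L^2(P)}$ over all $(B,p)$-learners.

Our lower bound applies to every such model. We match it in two settings, as $n\to\infty$.

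\begin{enumerate}
\item[(F)] \emph{A fixed kernel.} The inputs lie in a bounded subset of $\RR^d$, and $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1$. We assume that $\sum_{j\le S}\phi_j(x)^2=O(S)$ uniformly in $x$, and that $\phi_j$ is $\mathrm{poly}(j)$-Lipschitz. Periodic Mat\'ern kernels with uniform inputs are examples, and their $\phi_j$ are Fourier features. We set $m=\lceil n^{1/\alpha}\rceil$.
\item[(P)] \emph{A polynomial kernel in growing dimension.} Here $P=N(0,I_d)$, and the $\phi_j$ are the $m=\binom d\ell$ multilinear monomials of a fixed degree $\ell\ge1$. All eigenvalues equal $\lambda\asymp1/n$, and $n=m^{\gamma+o(1)}$ for a fixed $\gamma>1$.
\end{enumerate}

In both settings $m$ has the order of the effective dimension $\sum_j\lambda_j/(\lambda_j+1/n)$, and $m\le n^{1-\Omega(1)}$. Implicit constants may depend on the setting.

\section{THE INFORMATION A LEARNER CAN RETAIN}\label{sec:info}

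\subsection{A Multi-Pass Bound}

Let $U_1,\dots,U_n$ be i.i.d.\ from any distribution. Let $\psi(U)\in\RR^S$ have mean zero and a finite second moment, and put $\Psi=\sum_{i\le n}\psi(U_i)$.

\begin{definition}
The \emph{retained information} of a deterministic learner is $\cI=\frac1n\E\|\E[\Psi\mid M]\|^2$.
\end{definition}

When $\psi$ is the score of a statistical model, $n\cI$ is the trace of the Fisher information of $M$. If $\psi$ has identity covariance, then $\cI\le S$, with equality when $M$ determines $\Psi$. We measure the distance of a batch from Gaussian by
\[
w(N)=\sup_{h\ge N}W_2\Big(\mathrm{Law}\big(h^{-1/2}\textstyle\sum_{i\le h}\psi(U_i)\big),\ N(0,I_S)\Big),
\]
where $W_2$ is the quadratic Wasserstein distance.

\begin{theorem}\label{thm:info}
Let $n\ge3$, and let $N\ge u\ge2$ be integers with $u^2N\ln n<n$. Every deterministic $(B,p)$-learner satisfies
\[
\sqrt{\cI}\ \le\ \Big(1+\frac1u\Big)^2\sqrt{\frac{2pB}{\log_2\big(n/(u^2N\ln n)\big)}}\ +\ 2\sqrt u\,w(N).
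\]
\end{theorem}

The proof is in Appendix~\ref{app:info}. There is no restriction on $p$ or $S$. The idea is to cut all $p$ passes at the same position and ask how much the $p$ states know about the example read $L$ steps earlier. An orthogonality argument shows that, on average, they must know about $\cI/(2L)$ nats. This holds for all $L$ between roughly $N$ and $n$, and the total cannot exceed $pB$ bits. The logarithm is the resulting harmonic sum.

\subsection{Revisiting the Coin Problem}

The simplest case is the approximation of sums of fair coins.

\begin{corollary}\label{cor:coins}
Let the $U_i$ be uniform on $\{\pm1\}^S$, and fix $\eta\in(0,1)$. A $(B,p)$-learner that estimates $\sum_iU_i$ with mean squared error at most $(1-\eta)nS$ has
\[
B\ge(\eta-o(1))\,\frac{S\log_2n}{2p},
\]
uniformly in $S$ and $p$. For fixed $p$, mean squared error $o(nS)$ is attainable with $B=(1+o(1))\frac{S\log_2n}{2p}$.
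\end{corollary}

The upper bound holds even for a single sum. Each pass computes the sum modulo a different prime. For $p\ge2$, no one of these residues says anything appreciable about the size of the sum. Retained information is therefore not additive over passes, and the factor $p$ in Theorem~\ref{thm:info} cannot be obtained by treating one pass at a time.

\section{OPTIMAL LOW-PRECISION TRAINING}\label{sec:opt}

Suppose that coefficient $j$ is estimated from a fraction $e_j$ of the examples, and that these fractions sum to at most $\kappa$. The best error one could hope for is
\begin{equation}\label{eq:R}
R(\kappa)=\inf\Big\{\sum_j\frac1{1/\lambda_j+ne_j}\ :\ 0\le e_j\le1,\ \sum_je_j\le\kappa\Big\}.
\end{equation}
We now describe a learner that attains it.

\subsection{Method Details}\label{sec:method}

Let $S=\lfloor m\sqrt{\log n}\rfloor$ in (F), and $S=m$ in (P). Set
\[
m_0=\Big\lceil\frac m{\log^2n}\Big\rceil,\qquad n_0=\Big\lceil\frac n{\log n}\Big\rceil,\qquad s=\Big\lceil\frac m{d\log n}\Big\rceil,\qquad T=\Big\lfloor\frac{n-n_0}s\Big\rfloor,\qquad \zeta=\log^Cn,
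\]
where $C$ is a large constant. Take $(e_j)$ optimal in \eqref{eq:R} up to a factor $1+o(1)$. By \emph{full precision} we mean $O(\log n)$ bits.

\begin{enumerate}
\item \emph{Pilot.} For $j\le m_0$, let $\hat\theta_j$ be the full-precision average of $y\phi_j(x)$ over the first $n_0$ examples. Put $f_0=\sum_{j\le m_0}\hat\theta_j\phi_j$. These examples are not used again. The next $sT$ examples form $T$ mini-batches.
\item \emph{Schedule.} Each $j\in(m_0,S]$ is a job of $\lfloor e_jT\rfloor$ steps. Lay the jobs end to end, and cut the resulting line into at most $\lceil\kappa/p\rceil$ segments of length $pT$. Each segment is run by one accumulator, at one step per mini-batch. A job is cut into at most two pieces. Its mini-batches are consecutive modulo $T$, so it sees $n_j=s\lfloor e_jT\rfloor$ distinct examples.
\item \emph{Accumulation.} Buffer the inputs and residuals of a mini-batch in full precision. The accumulator running job $j$ adds the batch sum of $(y-f_0(x))\phi_j(x)$, with unbiased random rounding to a multiple of $\sqrt s/\zeta$. If its magnitude exceeds $\zeta\sqrt n$, the job is flagged.
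\item \emph{Storage.} When a piece ends, its value is randomly rounded without bias to a multiple of $\sqrt n/\zeta$ and stored, and the accumulator is cleared. Let $D_j$ be the total stored for job $j$.
\end{enumerate}

The output is $\hat f=\sum_{j\le S}\hat\theta_j\phi_j$. For $j>m_0$ we take $\hat\theta_j=D_j/(n_j+1/\lambda_j)$, or $\hat\theta_j=0$ if the job was flagged.

\subsection{Theoretical Results}

Our main result is that no algorithm improves on this learner.

\begin{theorem}\label{thm:exact}
In setting (F) or (P), let $p$ be fixed and $B\asymp m\log n$. Then
\[
\cR^*(B,p)=(1+o(1))\,R\Big(\frac{2pB}{\log_2(nd/m)}\Big).
\]
The lower bound also holds when $p$ varies with $n$ and $pB\asymp m\log n$.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower} and the upper bound in Appendix~\ref{app:upper}. In (P), convexity shows that equal fractions are optimal in \eqref{eq:R}. This gives a sharp threshold for the precision.

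\begin{corollary}
In (P), let $p$ be fixed and $B=bm$ with $b\asymp\log n$. Then
\[
\cR^*(B,p)=\frac{(1+o(1))\,m\lambda}{1+n\lambda\min(1,b/b^*)},\qquad b^*=\frac1{2p}\log_2\frac{nd}m .
\]
Thus the error attainable with unlimited memory is matched up to $1+o(1)$ if and only if $b\ge(1-o(1))b^*$.
\end{corollary}

The input dimension enters because short examples are cheaper to buffer. For $\ell=1$ the logarithm is $\log_2n$, and it approaches $\log_2(n/m)$ as the degree grows.

For a fixed kernel we can cover every budget and every number of epochs, up to constant factors.

\begin{theorem}\label{thm:rate}
In setting (F) there is a constant $C_0$ such that, uniformly over $p\ge1$ and $B\ge C_0\log n$,
\[
\cR^*(B,p)\ \asymp\ n^{-\frac{\alpha-1}{\alpha}}+\Big(\frac{\log n}{npB}\Big)^{\frac{\alpha-1}{\alpha+1}}+B^{-(\alpha-1)} .
\]
\end{theorem}

The three terms are the costs of noise, of training, and of storing the model. The optimal rate is attained exactly when $B\gtrsim m$ and $pB\gtrsim m\log n$. With $\Theta(1)$ bits per effective feature, $\Theta(\log n)$ epochs are therefore necessary and sufficient.

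\subsection{Implementation Considerations}

The learner never stores a feature vector. At the end of a mini-batch it visits the accumulators one at a time and evaluates the required feature on the buffered inputs. For Fourier features and monomials this takes $O(\log n)$ bits of scratch space, so the upper bounds do not rely on free computation. They do use the known eigenfunctions. The lower-order term is $O(\log\log n)$ bits per accumulator, and we make no claim about performance at practical sizes.

\section{RELATED WORK}\label{sec:related}

\paragraph{Low-Memory Nonparametric Estimation}
Zhu and Lafferty (2018) find exact minimax constants when only the final estimator is charged for its bits. Zhang and Simon (2022) and Quan and Lin (2022) give one-pass estimators whose memory is within logarithmic factors of the size of the answer. We charge for the whole of training, allow repeated passes, and identify the constant.

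\paragraph{Memory Lower Bounds}
Steinhardt and Duchi (2015) and Barnes, Han and \"Ozg\"ur (2020) bound the information gained from an example by the number of bits kept. Arguments of this kind give no logarithm. Wu, Wang and Deng (2026) show that streaming mean estimation can need a logarithmic factor more working memory than its answer does.

The closest work is on the coin problem. Braverman, Garg and Woodruff (2020) prove an $\Omega(\log n)$ bound for one pass. Braverman et al.\ (2024) prove $\Omega(S\log n/p)$ for computing $S<n^c$ majorities with small error in $p<\log n$ passes, by simulating many passes with one. Our sum of conditional mutual informations is a version of the information cost in these two papers. The new step is Lemma~\ref{lem:orth}, which replaces the simulation and loses no constant factor.

\paragraph{Low Precision for Training}
Stochastic rounding (Gupta et al., 2015), accumulation in chunks (Wang et al., 2018) and re-centering between epochs (De Sa et al., 2018) are established ways to lower precision. Our learner combines the first two with the wrap-around schedule of McNaughton (1959). The lower bounds limit what any combination of such techniques can achieve.

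\section{CONCLUSION}

We found the optimal generalization error of kernel regression as a function of memory, sample size and epochs. At the scale where the optimal rate becomes attainable, memory and epochs enter only through their product, and the cost of a parameter is set by the number of mini-batches in the data. Our lower bounds assume that the examples are read in their stored order, or that long shards are shuffled (Appendix~\ref{app:info}). We do not know whether they persist when individual examples are reshuffled in every epoch.

\section*{References}
{\small
\noindent L.~Barnes, Y.~Han, A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.

\noindent M.~Braverman, S.~Garg, D.~Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.

\noindent M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~Woodruff, J.~Zhang. A new information complexity measure for multi-pass streaming with applications. \emph{STOC}, 2024.

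\noindent C.~De Sa et al. High-accuracy low-precision training. arXiv:1803.03383, 2018.

\noindent R.~Gill, B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.

\noindent S.~Gupta, A.~Agrawal, K.~Gopalakrishnan, P.~Narayanan. Deep learning with limited numerical precision. \emph{ICML}, 2015.

\noindent W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.

\noindent M.~Ledoux, I.~Nourdin, G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{GAFA}, 2015.

\noindent R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science}, 1959.

\noindent D.~Mikulincer. A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. \emph{IMRN}, 2022.

\noindent M.~Quan, Z.~Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668, 2022.

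\noindent J.~Steinhardt, J.~Duchi. Minimax rates for memory-bounded sparse linear regression. \emph{COLT}, 2015.

\noindent N.~Wang, J.~Choi, D.~Brand, C.-Y.~Chen, K.~Gopalakrishnan. Training deep neural networks with 8-bit floating point numbers. \emph{NeurIPS}, 2018.

\noindent Z.~Wu, Z.~Wang, M.~Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

\noindent J.~Zhang, A.~May, T.~Dao, C.~R\'e. Low-precision random Fourier features for memory-constrained kernel approximation. \emph{AISTATS}, 2019.

\noindent T.~Zhang, N.~Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. \emph{Annals of Statistics}, 2022.

\noindent Y.~Zhu, J.~Lafferty. Quantized minimax estimation over Sobolev ellipsoids. \emph{Information and Inference}, 2018.
}

\appendix

\section{PROOF OF THE INFORMATION BOUND}\label{app:info}

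\subsection{Cutting All Passes at Once}

Information is measured in nats. For $0\le t\le n$, let $V_t$ be the $p$-tuple whose $e$th entry is the state in pass $e$ after $t$ examples. Each $V_t$ has entropy at most $H:=pB\ln2$, and $V_t$ is a function of $(V_{t-1},U_t)$. Note that $V_0$ depends on the data, since each pass starts where the previous one ended.

For $t>n$ we set $V_t=V_n$ and append independent examples $U_t$ that the learner ignores. For $a<b$, let $\cO_{a,b}$ be the $\sigma$-field generated by $V_a$, $V_b$ and the examples outside the window $(a,b]$. The following cut-and-paste property is standard.

\begin{lemma}\label{lem:rect}
Given $(V_a,V_b)$, the examples inside $(a,b]$ are independent of those outside. Moreover, $V_t$ is $\cO_{a,b}$-measurable for every $t\le a$ and every $t\ge b$. In particular, so is $M$.
\end{lemma}

\begin{proof}
Fix tuples $v,v'$. Let $A$ be the set of inside values that take state $v_e$ to state $v'_e$ in pass $e$, for every $e$. Consider a modified run, which in pass $e$ skips the window and resumes in state $v'_e$. This run reads only the outside. Let $A'$ be the set of outside values for which it reaches position $a$ of pass $e$ in state $v_e$, for every $e$.

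By induction on the passes, the event $\{V_a=v,V_b=v'\}$ equals $A\times A'$, and on this event the true and modified runs agree outside the window. The first fact gives the independence, and the second gives the measurability.
\end{proof}

Fix a block length $h\le n$. For $1\le i\le\lceil n/h\rceil$, put $a_i=(i-1)h$ and $b_i=a_i+(u+1)h$. Block $i$ is the interval $J_i=(a_i,a_i+h]$, which begins the longer window $(a_i,b_i]$. Define
\[
\Psi_i=\sum_{j\in J_i}\psi(U_j),\qquad q_i=\E[\Psi_i\mid V_{a_i},V_{b_i}].
\]

\begin{lemma}\label{lem:orth}
$n\cI\le(u+1)\sum_i\E\|q_i\|^2$.
\end{lemma}

\begin{proof}
Write $\cO_i=\cO_{a_i,b_i}$. By Lemma~\ref{lem:rect}, $q_i=\E[\Psi_i\mid\cO_i]$ and $M$ is $\cO_i$-measurable. The appended examples are independent of $M$. Hence $\E[\Psi\mid M]=\E[\sum_iq_i\mid M]$, and so $n\cI\le\E\|\sum_iq_i\|^2$.

If $|i-i'|\ge u+1$, the two windows are disjoint. Then $q_{i'}$ is $\cO_i$-measurable by Lemma~\ref{lem:rect}, and $\Psi_i$ is $\cO_{i'}$-measurable. Using these facts in turn,
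\[
\E\langle q_i,q_{i'}\rangle=\E\langle\Psi_i,q_{i'}\rangle=\E\langle\Psi_i,\Psi_{i'}\rangle=0 .
\]
Now split the sum into the $u+1$ residue classes of $i$, as in Hoeffding (1963). The terms within a class are orthogonal, and Cauchy--Schwarz across the classes gives the claim.
\end{proof}

\subsection{Finding a Lag with Little Information}

For $1\le j\le n$, $t\ge j$ and $L\ge0$, define
\[
\iota(j,t)=I(U_j;V_t\mid U_{<j},V_0),\qquad c(L)=\sum_{j=1}^n\iota(j,j+L).
\]

\begin{lemma}\label{lem:budget}
(a) For real $L_1\ge0$, we have $\sum_{0\le L\le L_1}c(L)\le(n+L_1)H$.

(b) If $L\le uh$, then $\sum_iI(U_{J_i};V_{a_i},V_{b_i})\le H+c(L)$.
\end{lemma}

\begin{proof}
(a) For each $t$, the chain rule gives $\sum_j\iota(j,t)\le H$. Sum this over $1\le t\le n+L_1$.

(b) By Lemma~\ref{lem:rect} for the window $(0,t]$, the example $U_{t+1}$ is independent of $U_{\le t}$ given $(V_0,V_t)$. Therefore
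\[
\iota(j,t+1)\le I(U_j;V_t,U_{t+1}\mid U_{<j},V_0)=\iota(j,t).
\]
Since $V_{a_i}$ is a function of $(V_0,U_{\le a_i})$ and the examples are independent,
\[
I(U_{J_i};V_{a_i},V_{b_i})\le I(U_{J_i};V_0,V_{b_i}\mid U_{\le a_i})=\sum_{j\in J_i,\ j\le n}\big[I(U_j;V_0\mid U_{<j})+\iota(j,b_i)\big].
\]
Over all blocks, the first terms sum to $I(U_{\le n};V_0)\le H$. The second terms sum to at most $c(L)$, because $b_i-j\ge uh\ge L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Put $L_0=uN$, $L_1=n/(u\ln n)$ and $\Lambda=\ln(L_1/L_0)$, so that $0<\Lambda\le\ln n$. We have $\sum_{L_0\le L\le L_1}1/L\ge\Lambda$. By Lemma~\ref{lem:budget}(a), some integer $L$ in this range satisfies $Lc(L)\le(n+L_1)H/\Lambda$. For this $L$,
\begin{equation}\label{eq:lag}
L\,(H+c(L))\le(1+2/u)\,nH/\Lambda .
\end{equation}
Take $h=\lceil L/u\rceil$. Then $N\le h\le n$. Since $L\ge u^2$, we also have $(u+1)h\le(1+1/u)^2L$.

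Couple $\Psi_i/\sqrt h$ optimally with a standard Gaussian vector $G_i$, generated from $U_{J_i}$ and independent randomness. A distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $N(0,I_S)$. With data processing, this gives
\[
\E\big\|\E[G_i\mid V_{a_i},V_{b_i}]\big\|^2\le2I(U_{J_i};V_{a_i},V_{b_i}).
\]
Conditional expectation is a contraction in $L^2$, and there are at most $2n/h$ blocks. The triangle inequality and Lemma~\ref{lem:budget}(b) therefore yield
\[
\Big(\sum_i\E\|q_i\|^2\Big)^{1/2}\le\sqrt{2h(H+c(L))}+\sqrt{2n}\,w(N).
\]
Combining this with Lemma~\ref{lem:orth} and \eqref{eq:lag},
\[
\sqrt\cI\le(1+1/u)\sqrt{1+2/u}\,\sqrt{2H/\Lambda}+\sqrt{2(u+1)}\,w(N).
\]
The theorem follows, since $H/\Lambda=pB/\log_2(L_1/L_0)$.
\end{proof}

\paragraph{Remark}
Suppose that the data is divided into shards of $n_1$ examples, and that the seed determines a new order of the shards in each epoch. Define the tuples $V_t$ separately for each shard. Lemma~\ref{lem:rect} holds for windows inside a shard, with the other shards counted as outside. The orthogonality in Lemma~\ref{lem:orth}, applied to whole shards, bounds $n\cI$ by the sum over shards of $\E\|\E[\Psi_{\rm shard}\mid V_0,V_{n_1}]\|^2$. The proof above applies to each term, with $(V_0,V_{n_1})$ in place of $M$. So Theorem~\ref{thm:info} holds with $n_1$ in place of $n$.

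\subsection{Proof of Corollary~\ref{cor:coins}}

Take $\psi(U)=U$. The least mean squared error of an estimate of $\Psi$ from $M$ is $nS-n\cI$, so $\cI\ge\eta S$. The one-dimensional central limit theorem holds in $W_2$. Coupling each coordinate separately gives $w(N)^2\le\epsilon_NS$, where $\epsilon_N\to0$ does not depend on $S$. Apply Theorem~\ref{thm:info}, and let $n$, then $N$, then $u$ tend to infinity.

For the upper bound we treat each coordinate separately, using the classical fractional form of the Chinese remainder theorem. Choose distinct primes $r_1,\dots,r_p$, each at least $(\sqrt n\log n)^{1/p}$ and at most $O_p(1)$ times this. Let $Q$ be their product, and choose integers $c_e$ with $\sum_ec_e/r_e=1/Q$.

Pass $e$ computes $\Psi\bmod r_e$. It then adds $c_e\Psi/r_e$, modulo $1$, to a register of resolution $1/\log^2n$. This takes $\frac1{2p}\log_2n+O(\log\log n)$ bits. At the end, the register holds $\Psi/Q$ modulo $1$ with error $O(1/\log^2n)$. It determines $\Psi$ to within $O(\sqrt n/\log n)$ unless $|\Psi|>Q/4$. That event has probability $e^{-\Omega(\log^2n)}$, and the error on it is $O(n)$. \qed

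\section{LOWER BOUNDS FOR KERNEL REGRESSION}\label{app:lower}

Fix $S$, and write $\phi=(\phi_1,\dots,\phi_S)$. Conditionally on $\theta$, the examples are i.i.d., and the score of the first $S$ coefficients is $\psi=(y-f(x))\phi(x)=\xi\phi(x)$. It has identity covariance, and its law does not depend on $\theta$. In this appendix $\Psi_j$ denotes the $j$th coordinate of $\Psi$. For a deterministic learner, set
\[
e_j=\tfrac1n\E\big(\E[\Psi_j\mid M,\theta]\big)^2\in[0,1].
\]
The sum $\sum_{j\le S}e_j$ is the average of $\cI$ over $\theta$, so it obeys the bound of Theorem~\ref{thm:info}. The next lemma is the van Trees inequality (Gill and Levit, 1995).

\begin{lemma}\label{lem:vt}
$\E\|\hat f-f\|^2\ge\sum_{j\le S}(1/\lambda_j+ne_j)^{-1}$.
\end{lemma}

\begin{proof}
We may assume that the left side is finite. Let $\hat\theta_j=\langle\hat f,\phi_j\rangle$. Given the data and the other coefficients, $\theta_j$ is Gaussian, and its log-density has derivative $\Psi_j-\theta_j/\lambda_j$. Integration by parts gives
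\[
\E\big[(\hat\theta_j-\theta_j)(\Psi_j-\theta_j/\lambda_j)\big]=1 .
\]
The first factor is a function of $(M,\theta)$, so we may replace $\Psi_j$ by $\E[\Psi_j\mid M,\theta]$. The second factor then has second moment $ne_j+1/\lambda_j$, because $\E[\Psi_j\mid\theta]=0$. Apply Cauchy--Schwarz and sum over $j$.
\end{proof}

Taking $M$ to be the entire sample shows that no estimator has error below $R(\infty)$.

\begin{lemma}\label{lem:clt}
For every kernel, $w(N)^2\le\E\|\phi\|^4/N$. This is $O(S^2/N)$ in (F). In (P) with $S=m$, we have $w(N)^2=O(m^2/(dN))$.
\end{lemma}

\begin{proof}
Given the inputs, the normalized sum of $h$ scores has the law of $\hat\Sigma^{1/2}G$, where $G\sim N(0,I_S)$ and $\hat\Sigma=\frac1h\sum_{i\le h}\phi(x_i)\phi(x_i)^T$. Coupling it with $G$ costs
\[
\E\|\hat\Sigma^{1/2}-I\|_F^2\le\E\|\hat\Sigma-I\|_F^2\le\E\|\phi\|^4/h .
\]

For (P) we use Stein kernels, as Mikulincer (2022) does for sums of tensor powers. Suppose that $X$ is centered and that a random matrix $\tau$ satisfies $\E\langle X,g(X)\rangle=\E\langle\tau,\nabla g(X)\rangle$ for all smooth test maps $g$. Then $\E[\tau\mid X]$ is a Stein kernel of $X$, and
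\[
W_2(\mathrm{Law}(X),N(0,I))^2\le\E\|\E[\tau\mid X]-I\|_F^2\le\E\|\tau-I\|_F^2
\]
by Proposition 3.1 of Ledoux, Nourdin and Peccati (2015).

Let $D$ be the $m\times d$ Jacobian of $\phi$. Then $\phi=Dx/\ell$, and column $i$ of $D$ does not depend on the $i$th coordinate of $x$. Gaussian integration by parts shows that $\tau=\xi^2DD^T/\ell$ satisfies the identity above for $X=\xi\phi$, and $\E\tau=I$. For the normalized sum of $h$ copies of $X$, the average of the $h$ copies of $\tau$ satisfies it. Hence
\[
w(N)^2\le\E\|\tau\|_F^2/N\le3\,\E\|D^TD\|_F^2/N .
\]
A diagonal entry of $D^TD$ is a sum of at most $d^{\ell-1}$ monomials of degree $2\ell-2$. An off-diagonal entry is a sum of at most $d^{\ell-2}$ of them. Each monomial has $L^2$ norm $O(1)$. Thus
\[
\E\|D^TD\|_F^2=O(d\cdot d^{2\ell-2}+d^2\cdot d^{2\ell-4})=O(m^2/d). \qedhere
\]
\end{proof}

We also use two properties of \eqref{eq:R}:
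\begin{equation}\label{eq:scale}
R(\kappa)\ge R(\infty)\gtrsim m/n,\qquad R(t\kappa)\ge R(\kappa)/t\quad\text{for }t\ge1 .
\end{equation}
The first follows from the terms $j\le m$, and the second from dividing every $e_j$ by $t$.

\begin{proof}[Lower bound in Theorem~\ref{thm:exact}]
Let $\kappa=2pB/\log_2(nd/m)$, so that $\kappa\asymp m$. Take $S$ as in Section~\ref{sec:method}, $u=\lceil\log n\rceil$ and $N=u^3\lceil m/d\rceil$. Lemma~\ref{lem:clt} gives $u\,w(N)^2=o(m)$ in both settings, since $d$ is constant in (F). The logarithm in Theorem~\ref{thm:info} equals $(1-o(1))\log_2(nd/m)$. Hence $\sum_{j\le S}e_j\le(1+o(1))\kappa$.

Extend $(e_j)$ by zeros. By Lemma~\ref{lem:vt}, the error is at least $R((1+o(1))\kappa)-\sum_{j>S}\lambda_j$. The last sum is $o(m/n)$, and \eqref{eq:scale} completes the proof.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:rate}]
Put $\kappa=pB/\log n$ and $K=(n\kappa)^{1/(\alpha+1)}$. The claimed rate has the order of $\min(m,K,B)^{1-\alpha}$.

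The bound $m^{1-\alpha}\asymp m/n$ follows from $\cR^*\ge R(\infty)$. For the bound $B^{1-\alpha}$, note that $M$ carries at most $B$ bits about $\theta_1,\dots,\theta_B$. These are independent Gaussians of variance at least $\lambda_B$. By the Shannon lower bound, their total squared error is at least $B\lambda_B/4$.

It remains to treat $K\le\min(m,B)$. In this case $K\le\kappa\log n$, and so $\kappa\ge m/\mathrm{polylog}(n)$. Apply Theorem~\ref{thm:info} with $S=\lceil K\rceil$, $u=2$, and $N$ equal to $m$ times a large power of $\log n$. Lemma~\ref{lem:clt} gives
\[
\sum_{j\le S}e_j=O(\kappa+m^2/N)=O(\kappa).
\]
By Lemma~\ref{lem:vt} and convexity, the error is at least $S/(1/\lambda_S+O(n\kappa/S))\asymp K^{1-\alpha}$.
\end{proof}

\section{GUARANTEES FOR LOW-PRECISION TRAINING}\label{app:upper}

In both settings, for every $J$ and every $g$ in the closed span of the features,
\begin{equation}\label{eq:moment}
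\sum_{j\le J}\E_x[g^2\phi_j^2]=O(J)\,\|g\|^2 .
\end{equation}
This is immediate in (F). In (P) it follows from Gaussian hypercontractivity, $\|g\|_4\le3^{\ell/2}\|g\|_2$.

The quantities kept in full precision have polynomially bounded moments of every fixed order. The features are either $\mathrm{poly}(n)$-Lipschitz or polynomials of fixed degree. Truncating at a large power of $n$, and rounding to a small power of $n$, therefore changes each summand by at most $n^{-3}$ in $L^2$. It changes each sum, uniformly over its partial sums, by at most $n^{-2}$. This is negligible in every bound below, and we omit it.

\subsection{Upper Bound in Theorem~\ref{thm:exact}}

We run the learner of Section~\ref{sec:method} with $\kappa=2pB/\log_2(nd/m)\asymp m$.

\paragraph{Memory}
The pilot takes $O(m_0\log n)$ bits. The buffer holds at most $s-1$ past examples, which take $O(m)$ bits. The stored pieces and flags take $O(S\log\log n)$ bits. All of these are $o(B)$. An accumulator has $O(\zeta^2\sqrt{n/s})$ possible values, so the accumulators take
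\[
\lceil\kappa/p\rceil\Big(\tfrac12\log_2(nd/m)+O(\log\log n)\Big)=(1+o(1))B
\]
bits. Decreasing $\kappa$ by a factor $1-o(1)$ brings the total below $B$. By \eqref{eq:scale}, this changes $R(\kappa)$ by a factor $1+o(1)$.

\paragraph{Error}
Below, $\Pi$ denotes a power of $\log n$ whose exponent may change from line to line but does not depend on $\zeta$. For $j>m_0$ we have $\lambda_j\le\Pi/n$.

The coefficients $j>S$ contribute $o(m/n)$. By \eqref{eq:moment}, the pilot coefficients contribute $O(m_0/n_0)=o(m/n)$. It follows that $\E\|f-f_0\|^2\le m\Pi/n=n^{-\Omega(1)}$. Put $v_j=\E[(f-f_0)^2\phi_j^2]$. Then \eqref{eq:moment} gives $\sum_{j\le S}v_j\le Sn^{-\Omega(1)}$.

Fix $j\in(m_0,S]$, and suppose first that the accumulators have unlimited range. Given $\theta$ and $f_0$, the $n_j$ terms $(y-f_0(x))\phi_j(x)$ are independent. They have mean $\theta_j$, since $f_0$ is orthogonal to $\phi_j$. The rounding errors are martingale differences. Thus $D_j=n_j\theta_j+\eta_j$, where
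\[
\E[\eta_j\mid\theta,f_0]=0,\qquad \E\eta_j^2\le n_j(1+v_j)+3n/\zeta^2 .
\]
Consequently
\[
\E\Big(\frac{D_j}{n_j+1/\lambda_j}-\theta_j\Big)^2=\frac{\E\eta_j^2+1/\lambda_j}{(n_j+1/\lambda_j)^2}\le\frac1{n_j+1/\lambda_j}+\lambda_jv_j+\frac{3n\lambda_j^2}{\zeta^2}.
\]
We have $n_j\ge e_j(n-n_0)-2s$ and $s\lambda_j=o(1)$, uniformly in $j$. So the first terms sum to at most $(1+o(1))R(\kappa)$. The other terms sum to $o(m/n)$ when $C$ is large.

Finally, let $F_j$ be the event that job $j$ is flagged. Flags add at most $\sum_j\E[\theta_j^2\mathbf 1_{F_j}]$ to the error. By Doob's inequality, the largest squared value of an unlimited accumulator during job $j$ has expectation $O(n^2\lambda_j+n(1+v_j))$. Markov's inequality gives $\sum_j\Pr(F_j)\le S\Pi/\zeta^2$. By Cauchy--Schwarz, with sums over $m_0<j\le S$,
\[
\sum_j\E[\theta_j^2\mathbf 1_{F_j}]\le\Big(\sum_j3\lambda_j^2\Big)^{1/2}\Big(\sum_j\Pr(F_j)\Big)^{1/2}\le\frac{S\Pi}{n\zeta}=o(m/n).
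\]
By \eqref{eq:scale}, the total error is at most $(1+o(1))R(\kappa)$. \qed

\subsection{Upper Bound in Theorem~\ref{thm:rate}}

Let $K=(npB/\log n)^{1/(\alpha+1)}$ and $S=\lfloor c\min(m,K,B)\rfloor$, for a small constant $c$. We show that error $O(S^{1-\alpha})$ is attainable.

Half of the memory holds $\Omega(B/\log n)$ full-precision accumulators. We estimate $\theta_1,\dots,\theta_S$ in order, in rounds. In one round, each accumulator averages $y\phi_j(x)$ over $\lceil S^\alpha\rceil$ examples, for its own $j$. An epoch contains $\Omega(n/S^\alpha)$ rounds. So there is time for $\Omega(K^{\alpha+1}/S^\alpha)$ coefficients, which exceeds $S$ when $c$ is small. Each finished average is rounded to $z_jS^{-\alpha/2}$ with $z_j\in\mathbb Z$. By \eqref{eq:moment}, for every $J\le S$,
\begin{equation}\label{eq:prefix}
\sum_{j\le J}\E(z_jS^{-\alpha/2}-\theta_j)^2=O(JS^{-\alpha}).
\end{equation}
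For $J=S$ this is $O(S^{1-\alpha})$, and so is $\sum_{j>S}\lambda_j$.

It remains to store the $z_j$ in $O(S)$ bits. For $0\le i\le\log_2S$, put $S_i=2^{-i}S$, and let group $i$ consist of the indices in $(S_i/2,S_i]$. Write each $z_j$ in a prefix-free code of length $O(\log(2+z_j^2))$. If the sum of the $z_j^2$ in group $i$ ever exceeds $2^{4\alpha i}S_i$, discard the group and estimate its coefficients by zero. By concavity, group $i$ never occupies more than $O((i+1)S_i)$ bits. The total is $O(S)$, which is at most $B/2$ for small $c$.

By \eqref{eq:prefix}, the sum of the $z_j^2$ in group $i$ has expectation $O(2^{\alpha i}S_i)$. The group is therefore discarded with probability $O(2^{-3\alpha i})$. The sum of the $\theta_j^2$ in the group has $L^2$ norm $O(S_i^{1-\alpha})$. By Cauchy--Schwarz, discarding adds at most
\[
\sum_iO\big(S^{1-\alpha}\,2^{(\alpha-1)i}\,2^{-3\alpha i/2}\big)=O(S^{1-\alpha})
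\]
to the error. \qed

\end{document}
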